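\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}

\begin{document}
\title{Scalable Design of the Static Aggregation Stage for Differentially Private Kalman Filtering and LQG Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-stage differentially private Kalman filter multiplies the signals of $n$ independent linear Gaussian agents by a constant matrix, adds noise, and filters the result. Degue and Le Ny showed that an optimal matrix can be found by a semidefinite program whose number of unknowns is quadratic in $n$, and asked for methods suited to large populations. We give an exact semidefinite program that needs fewer hypotheses and, for a fixed horizon and fixed agent and output dimensions, has size linear in $n$. In that regime the number of rows of an optimal matrix can be bounded independently of $n$, and the cost of privacy can be minimized within a factor $1+\eta$ in $O(n\log^2(2n/\eta))$ arithmetic operations. We then study the stationary problem for detectable agents with uniformly bounded parameters, whose own Kalman filters have poles of modulus at most $\lambda<1$. For an $r$-dimensional estimate and fixed $\eta$, a factor $1+\eta$ is achieved with $(1+o(1))\,r\ln n/(2\ln(1/\lambda))$ rows, in $n\,\mathrm{polylog}(n)$ operations, and the leading constant is sharp in the worst case. The results carry over to LQG control once the regulator gain is known.
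\end{abstract}

\section{Introduction}

Traffic monitoring, demand response and disease surveillance all require publishing a few statistics in real time from the signals of very many participants. Differential privacy \cite{DMNS} limits what such a publication reveals about any one of them. The noise that it requires is easiest to tolerate when the population is large, so design methods for private filters should remain usable in that regime.

Le Ny and Pappas \cite{LP} studied differentially private Kalman filters with noise added at the input or at the output, and input perturbation is used for linear quadratic control in \cite{YJLH}. Degue and Le Ny \cite{DL,DL23} showed that it can be much better to combine the individual signals through a constant matrix $D$ before adding the noise. More recently, Jadidi, Le Ny and Gao \cite{JLG} designed finite impulse response (FIR) pre-filters for a scalar signal under event-level privacy by bilinear optimization, and Weng and Nekouei \cite{WN} studied real-time data fusion under R\'enyi differential privacy.

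To our knowledge, the best available result on the choice of $D$ remains \cite[Theorem~2]{DL}. It states that an optimal $D$ can be recovered from a semidefinite program (SDP), provided that the covariances of the model are invertible and that the solution of the SDP satisfies a nondegeneracy condition. For $n$ agents and horizon $T$, this SDP has on the order of $n^2T$ unknowns. The only bound that it gives on the number of rows of $D$ is the total number of measurements, and the examples of \cite{DL} reduce this number by truncating singular values, without an a priori guarantee. The conclusion of \cite{DL} asks for methods that cope with the growth of the SDP in $n$ and $T$.

This paper strengthens that theorem, for the same problem, which is recalled in Section~\ref{sec:problem}. In Section~\ref{sec:design} we derive an exact SDP with one constraint per agent. It needs no nondegeneracy condition and allows singular process noise and initial covariances. For an $r$-dimensional estimate, it shows that $N=r(T+1)(T+2)/2$ rows always suffice and are sometimes necessary (Theorem~\ref{thm:sdp}). It can be solved in time nearly linear in $n$ and polynomial in $N$, whatever the conditioning of the model (Theorem~\ref{thm:alg}). Section~\ref{sec:stationary} treats time-invariant agents with uniformly bounded parameters and uniformly stable local Kalman filters; the agents themselves may be unstable. For any fixed relative accuracy, $O(\log n)$ rows suffice and can be computed in nearly linear time (Theorem~\ref{thm:stationary}). The same holds uniformly over all finite horizons if the local filters start in steady state (Corollary~\ref{cor:horizon}). Section~\ref{sec:lower} gives a matching lower bound on the number of rows, and Section~\ref{sec:lqg} covers Linear Quadratic Gaussian (LQG) control.

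Our approximation factors refer to the \emph{increase} in error over the non-private Kalman filter. This is stronger than a guarantee on the total error, which can grow linearly with $n$ while the optimal increase stays bounded. As in \cite{DL}, optimality is always meant among constant aggregation matrices.

Several of the tools are known. The norm $\gamma$ below is a block version of the factorization norm $\gamma_F$ of \cite{ENU}, which measures the error of the matrix mechanism \cite{LMHMR}. The idea of optimizing an enclosing ellipsoid, whose size does not depend on the number of columns, comes from \cite{NTZ,NT}. There the matrix to be factorized is given, whereas here it is a decision variable, with infinitely many rows in the stationary case. We also use the innovations parametrization of estimators \cite{AM,GM}, Vaidya's cutting-plane method \cite{Vaidya}, Hermite's interpolation formula \cite{Walsh}, and exponential weights in the manner of Combes and Thomas \cite{CT}.

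We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the induced norm. The Frobenius norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, including for matrices with countably many rows. We set $x_+=\max\{x,0\}$. Running times count arithmetic operations on real numbers, and diagonalizing a symmetric matrix of order $k$ counts as $O(k^3)$.

\section{Problem Statement}\label{sec:problem}

\subsection{State Estimation for a Population of Agents}

Agent $i\in\{1,\dots,n\}$ follows the publicly known model
\begin{equation}\label{eq:model}
x_{i,t+1}=A_{i,t}x_{i,t}+B_{i,t}u_t+w_{i,t},\qquad y_{i,t}=C_{i,t}x_{i,t}+v_{i,t},
\end{equation}
with $x_{i,t}\in\mathbb R^{m_i}$, $y_{i,t}\in\mathbb R^{p_i}$ and $m_i,p_i\le m$. The vectors $x_{i,0}$, $w_{i,t}$, $v_{i,t}$ are mutually independent and Gaussian, with covariances $\bar\Sigma_{i,0}\succeq0$, $W_{i,t}\succeq0$, $V_i\succ0$. Symbols without the index $i$ refer to the stacked system, and $p=\sum_ip_i$. We seek a causal estimate $\hat z_t$ of $z_t=\sum_iL_{i,t}x_{i,t}\in\mathbb R^r$ with small mean square error (MSE)
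\[
E_T=\frac1{T+1}\sum_{t=0}^T\mathbb E|z_t-\hat z_t|^2 .
\]
Until Section~\ref{sec:lqg} the input $u$ is known, so we subtract all means and take $u=0$. The MSE of the non-private Kalman filter is denoted $E_T^0$.

\subsection{Differential Privacy Constraint}

Two signals $y,y'$ are adjacent if they differ for a single agent $i$ and $\sum_t|y_{i,t}-y'_{i,t}|^2\le\rho_i^2$, where $\rho_i>0$ is given. A mechanism $M$ is $(\epsilon,\delta)$-differentially private if $\mathbb P(M(y)\in\mathcal S)\le e^\epsilon\,\mathbb P(M(y')\in\mathcal S)+\delta$ for all adjacent $y,y'$ and all measurable $\mathcal S$.

The two-stage mechanism uses a matrix $D=[D_1\ \cdots\ D_n]$ with $D_i\in\mathbb R^{q\times p_i}$, where $q$ is free. It forms
\[
s_t=Dy_t+\zeta_t
\]
and publishes $\hat z_t=\mathbb E[z_t\mid s_0,\dots,s_t]$. Here $\zeta$ is white Gaussian noise with standard deviation $\kappa_{\delta,\epsilon}\max_i\rho_i\|D_i\|_2$ in each coordinate. For $\epsilon>0$ and $0<\delta<1$, this is $(\epsilon,\delta)$-differentially private with the constant $\kappa_{\delta,\epsilon}$ given in \cite{LP}, whose value plays no role below.

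We divide $y_i$ by $\kappa_{\delta,\epsilon}\rho_i$ once and for all, rescaling $C_{i,t}$ and $V_i$ accordingly. Call $D$ \emph{admissible} if $\|D_i\|_2\le1$ for all $i$. Multiplying $s$ by a nonzero scalar does not change the estimate, and extra noise cannot improve it. The design problem is therefore to minimize the MSE $E_T(D)$ over admissible matrices, with $\zeta_t\sim\mathcal N(0,I_q)$. Input perturbation is the choice $D=I_p$. We define the \emph{cost of privacy} and its optimal value by
\[
\cC_T(D)=E_T(D)-E_T^0,\qquad \cC_T^*=\inf_{D\text{ admissible}}\cC_T(D).
\]

\section{Differentially Private Kalman Filtering}

\subsection{A Scalar Example}

Let $T=0$ and $r=p_i=1$. Write $\sigma_i^2$ for the variance of $y_{i,0}$ and $\sum_ih_iy_{i,0}$ for the non-private estimate, assumed nonzero. If $D=[d_1\ \cdots\ d_n]$ and $\hat z_0=gs_0$ with $g>0$, the excess MSE is
\[
g^2+\sum_i\sigma_i^2(h_i-gd_i)^2 .
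\]
Once $g$ is fixed the agents decouple, and the best $d_i$ is $h_i/g$ clipped to $[-1,1]$. It remains to minimize the convex function $g^2+\sum_i\sigma_i^2(|h_i|-g)_+^2$ of one variable. The result is at most $\max_ih_i^2$, while input perturbation costs $\sum_ih_i^2\sigma_i^2/(1+\sigma_i^2)$. In general, $g^2$ is replaced by a matrix whose order is still independent of $n$.

\subsection{Design of the Two-Stage Mechanism}\label{sec:design}

\subsubsection{Separating the Agents}
We store the coefficients of a causal filter $\sum_{\tau\le t}H_{t,\tau}y_\tau$ in one matrix $H=[H_1\ \cdots\ H_n]$, by stacking the $r\times p$ blocks $H_{t,\tau}$ for $0\le\tau\le t\le T$. This matrix has
\[
N=r(T+1)(T+2)/2
\]
rows. A post-filter $\hat z_t=\sum_{\tau\le t}G_{t,\tau}s_\tau$ is stored in the same way as $G\in\mathbb R^{N\times q}$, so that it acts on $y$ through $H=GD$.

Let $H^0$ represent the non-private Kalman estimate $\hat z^0$. Let $e_{i,t}=\sum_{\tau\le t}\Theta_{i,t,\tau}y_{i,\tau}$ be the innovations of agent $i$, normalized to have identity covariance. Define
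\[
(\cT_i\Gamma_i)_{t,\tau}=\sum_{j=\tau}^t\Gamma_{i,t,j}\Theta_{i,j,\tau},\qquad \cT\Gamma=[\cT_1\Gamma_1\ \cdots\ \cT_n\Gamma_n].
\]
Each $\cT_i$ is an invertible map on $\mathbb R^{N\times p_i}$, because the blocks $\Theta_{i,t,t}$ are invertible. Both $H_i^0$ and $\cT_i$ depend only on the model of agent $i$.

If $GD=H^0+\cT\Gamma$, then
\[
z_t-\hat z_t=(z_t-\hat z_t^0)-\sum_{\tau\le t}\Gamma_{t,\tau}e_\tau-\sum_{\tau\le t}G_{t,\tau}\zeta_\tau ,
\]
and all the terms on the right are uncorrelated. Hence
\begin{equation}\label{eq:pyth}
\mathbb E|z_t-\hat z_t|^2=\mathbb E|z_t-\hat z^0_t|^2+\sum_{\tau\le t}\big(\|\Gamma_{t,\tau}\|^2+\|G_{t,\tau}\|^2\big).
\end{equation}
Conditional expectations in a Gaussian model are linear, so
\begin{equation}\label{eq:fixedD}
(T+1)\,\cC_T(D)=\min\{\|\Gamma\|^2+\|G\|^2:\ GD=H^0+\cT\Gamma\}.
\end{equation}
For $H=[H_1\ \cdots\ H_n]$ with finitely or countably many rows and $\|H\|<\infty$, define
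\[
\gamma(H)=\inf\{\|G\|:\ H=GD,\ D\text{ admissible}\}.
\]
The next lemma adapts standard properties of factorization norms \cite{ENU,NT}.

\begin{lem}\label{lem:gamma}
We have $\gamma(H)^2=\min\{\Tr S: S\succeq H_iH_i^T\text{ for all }i\}$, and $\gamma(H)$ is attained by a matrix $D$ with $\rank H$ rows. Moreover $\gamma$ is a norm,
\[
\max_i\|H_i\|\le\gamma(H)\le\|H\|,\qquad \gamma(UH)\le\|U\|_2\,\gamma(H),
\]
and $\gamma(H)\le\sqrt r\max_i\|H_i\|$ if $H$ has at most $r$ nonzero rows.
\end{lem}

\begin{proof}
If $H=GD$ with $D$ admissible, then $S=GG^T\succeq H_iH_i^T$ and $\Tr S=\|G\|^2$. Conversely, let $S\succeq H_iH_i^T$ for all $i$, and let the columns of $U$ be an orthonormal basis of the range of $H$. Then $S_0=U^TSU\succeq U^THH^TU/n\succ0$. Put
\begin{equation}\label{eq:recover}
G=US_0^{1/2},\qquad D=S_0^{-1/2}U^TH .
\end{equation}
We have $GD=H$, $D_iD_i^T\preceq I$ and $\|G\|^2=\Tr S_0\le\Tr S$. This also reduces the minimization to the finite matrix $S_0$, so the minimum is attained. (If $H=0$, then $D$ has no rows.)

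If $H=GD$ and $H'=G'D'$ with $D,D'$ admissible, then for $0<\theta<1$
\[
H+H'=\begin{bmatrix}G/\sqrt\theta& G'/\sqrt{1-\theta}\end{bmatrix}
\begin{bmatrix}\sqrt\theta\,D\\ \sqrt{1-\theta}\,D'\end{bmatrix},
\]
and the last factor is admissible. Optimizing $\theta$ gives the triangle inequality. The other claims follow from $H_i=GD_i$, from the choice $D=I$, from $UH=(UG)D$, and from taking $S$ to be $\max_i\|H_i\|^2$ times the projection on the nonzero rows.
\end{proof}

By \eqref{eq:fixedD} and Lemma~\ref{lem:gamma}, the design problem amounts to minimizing the convex function
\begin{equation}\label{eq:Phi}
\Phi(\Gamma)=\big(\|\Gamma\|^2+\gamma(H^0+\cT\Gamma)^2\big)^{1/2}.
\end{equation}

\subsubsection{Semidefinite Programming-based Synthesis}
Taking Schur complements leads to the program
\begin{equation}\label{eq:sdp}
\min_{S,\Gamma}\ \Tr S+\sum_{i=1}^n\|\Gamma_i\|^2\quad\text{s.t.}\quad
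\begin{bmatrix}S&H_i^0+\cT_i\Gamma_i\\ (H_i^0+\cT_i\Gamma_i)^T&I_{p_i}\end{bmatrix}\succeq0,\quad 1\le i\le n .
\end{equation}
It becomes an SDP in standard form with one slack variable for each $\|\Gamma_i\|^2$. The agents are coupled only through the $N\times N$ matrix $S$.

\begin{thm}\label{thm:sdp}
For every model of Section~\ref{sec:problem}, the program \eqref{eq:sdp} has an optimal solution $(S^*,\Gamma^*)$, with $\Gamma^*$ unique, and its value is $(T+1)\cC_T^*$. Formula \eqref{eq:recover}, applied to $S^*$ and $H^*=H^0+\cT\Gamma^*$, gives an optimal aggregation matrix and post-filter. The smallest number of rows of an optimal aggregation matrix is exactly
\[
\rank H^*\le\min\{p,N\}.
\]
For all $n,r,T$, there is a model with $m_i=p_i=1$ for which this bound is an equality.
\end{thm}

\begin{rem}
The matrix in \cite[Theorem~2]{DL} also satisfies $\|D_i\|_2=1$ for every $i$, in our normalization. This can be arranged with one more row, whose $i$th block is $(1-\|D_i\|_2^2)^{1/2}$ times a leading unit right singular vector of $D_i$. An additional observation cannot increase the MSE.
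\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
The function $\Phi^2$ is continuous and strongly convex, so it has a unique minimizer $\Gamma^*$. By Lemma~\ref{lem:gamma}, minimizing \eqref{eq:sdp} over $S$ gives $\Phi(\Gamma)^2$, and by \eqref{eq:fixedD} we have $\Phi(\Gamma^*)^2=(T+1)\cC_T^*$. The pair \eqref{eq:recover} attains this value with $\rank H^*$ rows. If $(G,D)$ is any optimal pair and $GD=H^0+\cT\Gamma$, then $\Phi(\Gamma)^2\le\|\Gamma\|^2+\|G\|^2=\Phi(\Gamma^*)^2$. Thus $GD=H^*$, and $D$ has at least $\rank H^*$ rows.

For the last claim, index the rows of $H$ by triples $(t,\tau,j)$ with $1\le j\le r$, and assign a different triple $(t_i,\tau_i,j_i)$ to each $i\le\min\{n,N\}$. Take $A_{i,t}=W_{i,t}=V_i=\bar\Sigma_{i,0}=1$. Let $C_{i,\tau_i}=1$, let $L_{i,t_i}$ be the $j_i$th basis vector, and set all other $C_{i,t}$ and $L_{i,t}$ to zero. The samples of each $y_i$ are independent, so $\cT_i$ is diagonal. The only nonzero entries of $H^0$ are one entry $h_i$ in the assigned row of each column $i\le\min\{n,N\}$.

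For any $H$, the diagonal of $S$ shows that $\gamma(H)^2$ is at least the sum of the squares of the assigned entries, with equality if all other entries vanish. Setting those other entries to zero does not increase $\|\Gamma\|$. The problem therefore splits into scalar problems $\min_x\sigma_i^2(x-h_i)^2+x^2$ with $\sigma_i>0$. Their minimizers are nonzero, so $\rank H^*=\min\{n,N\}$.
\end{proof}

\subsubsection{Solving the Program in Nearly Linear Time}
We use the following result of Vaidya \cite{Vaidya}. Suppose that a convex subset of $\mathbb R^d$ lies in a known ball of radius $R$, contains a ball of radius $a$, and is given by a separation oracle. Then one of its points can be found with $O(d\ln(2dR/a))$ oracle calls and $O(d^3)$ further operations per call. The usual reduction from minimization to feasibility tolerates inexact oracles, as follows.

\begin{lem}\label{lem:cut}
Let $\cK$ be such a set, and let $g$ be a convex function that attains its minimum on $\cK$ and has oscillation at most $B$ there. Let $0<\xi\le B$. Suppose that, for $x\in\cK$, an oracle returns an affine function $l_x\le g$ with $l_x(x)\ge g(x)-\xi$. Then a point of $\cK$ with $g\le\min g+3\xi$ can be found with $O(d\ln(2dRB/(a\xi)))$ oracle calls and $O(d^3)$ further operations per call.
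\end{lem}

\begin{proof}
Let $x^*$ be a minimizer. The set $\cK'=x^*+(\xi/B)(\cK-x^*)$ contains a ball of radius $a\xi/B$, and $g\le\min g+\xi$ on it. Run Vaidya's method for the number of steps needed to find a point of $\cK'$. Answer a query $x\notin\cK$ by separating it from $\cK$. Answer a query $x\in\cK$ by the half-space $\{l_x\le l_x(x)\}$, stopping if $l_x$ is constant. If every query in $\cK$ had $g(x)>\min g+2\xi$, then every answer would separate its query from $\cK'$, a contradiction. Hence some query has $l_x(x)\le g(x)\le\min g+2\xi$. Return the query with the smallest value $l_x(x)$.
\end{proof}

The next lemma is stated in a form that also covers the stationary problem.

\begin{lem}\label{lem:alg}
For each $i$, let $f_i$ be an explicitly given nonnegative convex quadratic function on a nonempty affine subspace of $\mathbb R^{N\times p_i}$, equal to $+\infty$ elsewhere. Let $v=\min_H\sum_if_i(H_i)+\gamma(H)^2$ and $0<\eta<1$. An admissible $D$ with $N$ rows and a matrix $G$ such that $\sum_if_i(GD_i)+\|G\|^2\le(1+\eta)v$ can be computed in
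\begin{equation}\label{eq:time}
O\big((nN^5m^8+N^8)\ln^2(2nNm/\eta)\big)
\end{equation}
operations.
\end{lem}

\begin{proof}
\emph{Scaling.} Compute the minimizer $H^1$ and the minimum $v_1$ of $\sum_i(f_i(H_i)+\|H_i\|^2)$. Lemma~\ref{lem:gamma} gives $v\le v_1\le nv$. If $v_1=0$, take $G=0$. Otherwise divide $H$ by $\sqrt{v_1}$ and each $f_i$ by $v_1$, so that $v_1=1$. Put $\xi=\eta/(5n)$ and
\[
\cK=\{S\succeq(\xi/N)I_N:\ \Tr S\le2\},\qquad \cK_i=\{\Lambda\in\mathbb R^{p_i\times p_i}:\ \Lambda\succeq0,\ \Tr\Lambda\le2\}.
\]
These sets of symmetric matrices lie in balls of radius $2$ and contain balls of radii $1/(2N)$ and $1/(2p_i)$.

\emph{Penalization.} For $S\in\cK$, define
\begin{align*}
\psi_i(X,S,\Lambda)&=f_i(X)+\Tr\big(\Lambda(X^TS^{-1}X-I)\big),\\
g_i(X,S)&=\max_{\Lambda\in\cK_i}\psi_i(X,S,\Lambda)=f_i(X)+2\big(\|S^{-1/2}X\|_2^2-1\big)_+ .
\end{align*}
Both functions are jointly convex in $(X,S)$. Let $\bar g_i(S)=\min_Xg_i(X,S)$ and $\Psi(S)=\Tr S+\sum_i\bar g_i(S)$. Then $\Psi$ is convex, and the choice $X=H_i^1$ shows that $0\le\Psi\le2+2N/\xi$ on $\cK$. Take $H$ attaining $v$ and $S$ attaining $\gamma(H)^2$ in Lemma~\ref{lem:gamma}. Evaluating $\Psi$ at $S+(\xi/N)I$ shows that $\min_\cK\Psi\le v+\xi$.

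\emph{An oracle for $\Psi$.} Fix $S\in\cK$. Since $\cK_i$ is compact, the minimax theorem gives $\bar g_i(S)=\max_{\Lambda\in\cK_i}\min_X\psi_i(X,S,\Lambda)$. The inner minimum is a concave function of $\Lambda$ with values in $[-2,2N/\xi]$. It is attained at some $\hat X$, found from a linear system of order at most $Nm$, and $\psi_i(\hat X,S,\cdot)$ is an affine majorant that is exact at $\Lambda$. Lemma~\ref{lem:cut} thus yields $\Lambda$ and a corresponding $\hat X$ with $\psi_i(\hat X,S,\Lambda)\ge\bar g_i(S)-\xi/n$. By optimality of $\hat X$, the tangent plane of $\psi_i(\cdot,\cdot,\Lambda)$ at $(\hat X,S)$ is constant in $X$ on the domain of $f_i$. Therefore, for all $S'\in\cK$,
\[
\bar g_i(S')\ge\psi_i(\hat X,S,\Lambda)-\langle S^{-1}\hat X\Lambda\hat X^TS^{-1},\,S'-S\rangle .
\]
Summing over $i$ and adding $\Tr S'$ gives an oracle for $\Psi$ of accuracy $\xi$. A second use of Lemma~\ref{lem:cut} gives $S\in\cK$ with $\Psi(S)\le v+4\xi\le2$.

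\emph{Recovery.} For this $S$, the strictly convex quadratic function $Q_i(X)=f_i(X)+2\Tr(X^TS^{-1}X)$ satisfies $g_i\le Q_i\le m(g_i+2)$. As $\bar g_i(S)\le2$, the ellipsoid $\{Q_i\le5m\}$ contains the minimizers of $g_i(\cdot,S)$ in its relative interior, and $0\le g_i\le5m$ on it. Apply Lemma~\ref{lem:cut} with exact subgradients, in coordinates in which this ellipsoid is a ball, to find $H_i$ with $g_i(H_i,S)\le\bar g_i(S)+\xi/n$. Put
\[
\theta=\max_i\big(\|S^{-1/2}H_i\|_2^2-1\big)_+,\qquad G=((1+\theta)S)^{1/2},\qquad D=G^{-1}H .
\]
Then $D$ is admissible. Since $\Tr S\le2$ and $v\ge1/n$,
\[
\sum_if_i(H_i)+\|G\|^2\le\Tr S+\sum_ig_i(H_i,S)\le v+5\xi\le(1+\eta)v .
\]

\emph{Operation count.} Let $J=\ln(2nNm/\eta)$. The minimization over $S$ takes $O(N^2J)$ steps. Each step costs $O(N^6)$, plus $n$ inner problems with $O(m^2J)$ steps of cost $O(N^3m^3+m^6)$. Scaling and recovery cost $O(nN^4m^4J)$. The total is bounded by \eqref{eq:time}.
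\end{proof}

\begin{thm}\label{thm:alg}
For every model of Section~\ref{sec:problem} and every $0<\eta<1$, an admissible $D$ with at most $\min\{p,N\}$ rows and $\cC_T(D)\le(1+\eta)\cC_T^*$ can be computed within the operation count \eqref{eq:time}, whose implied constant is absolute.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:alg} to $f_i(X)=\|\cT_i^{-1}(X-H_i^0)\|^2$ and use \eqref{eq:fixedD}. Each $f_i$ is obtained from the Kalman filter of agent $i$ in $O(N^3m^3)$ operations. If $N>p$, write $D=U(D^TD)^{1/2}$ with $\|U\|_2\le1$, and replace $(G,D)$ by $(GU,(D^TD)^{1/2})$.
\end{proof}

\subsection{Stationary Problem}\label{sec:stationary}

The bound $N$ is of no use as $T\to\infty$, so the stationary problem needs a further argument.

\begin{ass}\label{ass}
The model is time-invariant, each pair $(A_i,C_i)$ is detectable, and $W_i\succ0$. Let $\bar\Sigma_i$ be the steady-state prediction error covariance of the non-private Kalman filter of agent $i$, and let
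\[
O_i=C_i\bar\Sigma_iC_i^T+V_i,\qquad K_i=\bar\Sigma_iC_i^TO_i^{-1},\qquad F_i=(I-K_iC_i)A_i .
\]
The induced norms of $A_i,C_i,V_i,V_i^{-1},\bar\Sigma_i$ are at most $b$, and the spectral radius of $F_i$ is at most $\lambda\in(0,1)$.
\end{ass}

Any finite population satisfying the first sentence satisfies the rest for some $b$ and $\lambda$ \cite{AM}. Nothing is assumed about the matrices $L_i$. We call the population \emph{hyperbolic} if, in addition, every eigenvalue of every $A_i$ is at distance at least $1/b$ from the unit circle. Define
\[
\chi(\eta)=\begin{cases}\ln(2/\eta)&\text{for a hyperbolic population,}\\ 1/\eta&\text{otherwise.}\end{cases}
\]
Assumption~\ref{ass} is in force throughout this subsection. We fix $\mu\in(\lambda,1)$. The letter $c$ denotes positive constants that may change from one occurrence to the next and \emph{depend only on $m,r,b,\lambda,\mu$}. Solving a Riccati or Lyapunov equation, or finding invariant subspaces, for the matrices of a single agent counts as $O(1)$ operations.

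A time-invariant filter is now stored by stacking its coefficients at the lags $k=0,1,\dots$, each of which has $r$ rows. We write $X_{[k]}$ for the coefficient of $X$ at lag $k$, and $X(\omega)=\sum_kX_{[k]}\omega^k$. For a scalar sequence $a$, the product $aX$ has coefficients $a_kX_{[k]}$. The steady-state Kalman filter and the innovations representation give
\begin{align}
H_i^0(\omega)&=L_i(I-\omega F_i)^{-1}K_i,\qquad
\Theta_i(\omega)=O_i^{-1/2}\big(I-\omega C_iA_i(I-\omega F_i)^{-1}K_i\big),\label{eq:tf}\\
\Theta_i(\omega)^{-1}&=\big(I+\omega C_iA_i(I-\omega A_i)^{-1}K_i\big)O_i^{1/2}.\label{eq:inv}
\end{align}
We set $\Theta=\mathrm{diag}(\Theta_1,\dots,\Theta_n)$ and $(\cT\Gamma)(\omega)=\Gamma(\omega)\Theta(\omega)$, and define $\Phi$ on square-summable sequences by \eqref{eq:Phi}. The first lemma does not require $(A,DC)$ to be detectable.

\begin{lem}\label{lem:limit}
For every admissible $D$ and every initial covariance, $\cC_T(D)$ converges as $T\to\infty$ to
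\[
\cC_\infty(D)=\inf\{\|\Gamma\|^2+\|G\|^2:\ GD=H^0+\cT\Gamma\}\in[0,\infty].
\]
For each feasible pair, $\|\Gamma\|^2+\|G\|^2$ is the steady-state excess MSE of the time-invariant post-filter $G$.
\end{lem}

\begin{proof}
For any sequence $G$, put $H=GD$, $\Xi_0=L-H_{[0]}C$ and $\Xi_{k+1}=\Xi_kA-H_{[k+1]}C$. Substituting \eqref{eq:model} shows that the error at time $t$ is
\[
J_t(G)=\sum_{k\le t}\big(\|G_{[k]}\|^2+\|H_{[k]}V^{1/2}\|^2\big)+\sum_{k<t}\|\Xi_kW^{1/2}\|^2+\|\Xi_t\bar\Sigma_0^{1/2}\|^2 .
\]
Let $J(G)$ be the sum of the two corresponding infinite series, which does not involve $\bar\Sigma_0$. If $J(G)<\infty$, then $\Xi_t\to0$ because $W\succ0$. Hence $J_t(G)\to J(G)$, whether or not $J(G)$ is finite, and $\limsup_t\min J_t\le\inf J$.

Conversely, take a subsequence on which $\min J_t$ tends to its lower limit, assumed finite. The coefficients of the minimizers are bounded, so along a further subsequence they converge at every lag. Fatou's lemma gives $\inf J\le\liminf_t\min J_t$. Thus $\min J_t$ and its averages $E_T(D)$ tend to $\inf J$.

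Finally, we may evaluate $J(G)$ by taking $\bar\Sigma_0=\bar\Sigma$. The non-private filter is then time-invariant, and \eqref{eq:pyth} gives $J(G)=E^0_\infty+\|\Gamma\|^2+\|G\|^2$.
\end{proof}

Let $\cC_\infty^*$ be the infimum of $\cC_\infty(D)$ over admissible matrices, and put $\phi=\sqrt{\cC_\infty^*}$. Let $\cC_\infty^*(q)$ be the infimum over those with at most $q$ rows. Lemmas~\ref{lem:gamma} and~\ref{lem:limit} give
\[
\phi=\inf\Phi,\qquad \cC_\infty^*(q)=\inf\{\Phi(\Gamma)^2:\ \rank(H^0+\cT\Gamma)\le q\}.
\]
We compare $\cC_\infty^*(q)$ with
\[
\cC^0(q)=\inf\{\|\Gamma\|^2:\ \rank(H^0+\cT\Gamma)\le q\},
\]
which is the loss caused by compressing $y_t$ to $q$ linear combinations when no noise is added. Clearly
\begin{equation}\label{eq:trivial}
\cC_\infty^*(q)\ge\max\{\cC_\infty^*,\ \cC^0(q)\}.
\end{equation}

\begin{lem}\label{lem:basic}
For $|\omega|\le1/\mu$ we have $\|\Theta_i(\omega)\|_2\le c$ and $\|H_i^0(\omega)\|\le c\|H_i^0\|$. Consequently $\|\Theta_{[k]}\|_2\le c\mu^k$, $\|\cT\Gamma\|\le c\|\Gamma\|$, and $\Phi$ is $c$-Lipschitz and has a unique minimizer $\Gamma^*$. Moreover,
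\begin{equation}\label{eq:size}
c^{-1}\max_i\|H_i^0\|\le\phi\le c\max_i\|H_i^0\|,
\end{equation}
and every bounded scalar sequence $a$ satisfies
\begin{equation}\label{eq:weighted}
\gamma(aH^0)\le c\,\phi\sum_k|a_k|\mu^k .
\end{equation}
\end{lem}

\begin{proof}
On this disk $|\det(I-\omega F_i)|\ge(1-\lambda/\mu)^m$, so Cramer's rule bounds $\Theta_i$. The function $\det(I-\omega F_i)H_i^0(\omega)$ is a polynomial of degree less than $m$. By Parseval's identity its coefficients have norm at most $2^m\|H_i^0\|$, which gives the bound on $H_i^0(\omega)$. Cauchy's estimates give the decay of the coefficients, and hence the bound on $\cT$. Since $\gamma\le\|\cdot\|$, the function $\Phi$ is $c$-Lipschitz. Its square is strongly convex, so it has a unique minimizer.

Splitting $aH^0$ by lags and using Lemma~\ref{lem:gamma} gives $\gamma(aH^0)\le c\max_i\|H_i^0\|\sum_k|a_k|\mu^k$. With $a=1$, this and $\phi\le\Phi(0)$ prove the upper bound in \eqref{eq:size}. The lower bound follows from $\|H_i^0\|\le\gamma(H^0+\cT\Gamma^*)+c\|\Gamma^*\|\le c\phi$, and it then yields \eqref{eq:weighted}.
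\end{proof}

By \eqref{eq:size}, the optimal cost of privacy is of the order of the largest single-agent contribution $\|H_i^0\|^2$. The main step is to show that the changes to the Kalman filter required by privacy can be confined to a number of lags that does not depend on $n$.

\begin{lem}\label{lem:local}
Let $\ell\ge1$ be an integer.
\begin{enumerate}
\item[(a)] Suppose that $D$ is admissible, that $GD$ and $H^0+\cT\Gamma$ agree at the lags $k<\ell$, and that $v=\|\Gamma\|^2+\|G\|^2\le\phi^2$. Then some $\Gamma'$ supported on these lags satisfies $\Phi(\Gamma')\le\sqrt v+c\phi/\ell$.
\item[(b)] For a hyperbolic population, $\sum_{k\ge\ell}\|\Gamma^*_{[k]}\|^2\le ce^{-\ell/c}\phi^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $a_k=(1-k/\ell)_+$ and $\Gamma'=a\Gamma$. Then
\[
H^0+\cT\Gamma'=(aG)D+(1-a)H^0+\big(\cT(a\Gamma)-a\cT\Gamma\big).
\]
The first term has $\gamma$-norm at most $\|G\|$. Since $1-a_k\le k/\ell$, the second has $\gamma$-norm at most $c\phi/\ell$ by \eqref{eq:weighted}. The coefficient of the third at lag $k$ is $\sum_{j\le k}(a_j-a_k)\Gamma_{[j]}\Theta_{[k-j]}$. By Young's inequality its Frobenius norm, and hence its $\gamma$-norm, is at most $c\sum_{d\ge0}(d/\ell)\mu^d\|\Gamma\|\le c\phi/\ell$. Together with $\|\Gamma'\|\le\|\Gamma\|$, this proves (a).

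(b) Let $H=H^0+\cT\Gamma^*$. The function $\gamma^2/2$ is convex and continuous. By optimality of $\Gamma^*$, it has a subgradient $Y$ at $H$ such that $\Gamma^*=-\cT^*Y$, where the adjoint is $(\cT^*Y)_{[j]}=\sum_{k\ge j}Y_{[k]}\Theta_{[k-j]}^T$. For all $X$ and all $t>0$,
\begin{equation}\label{eq:subgrad}
2t\langle Y,X\rangle\le\gamma(H+tX)^2-\gamma(H)^2 .
\end{equation}
Using the triangle inequality and letting $t\to0$ gives $\langle Y,X\rangle\le\phi\,\gamma(X)$. The choice $X=Y$ then gives $\|Y\|\le\phi$.

Let $a_k=e^{\beta\min\{k,\ell\}}$, where $0<\beta\le\frac14\ln(1/\mu)$ is chosen below. The constants that follow do not depend on $\beta$ or $\ell$. For small $t$, multiplication by $1-ta^2$ is a contraction, so $\gamma(H-ta^2H)\le\gamma(H)$. By \eqref{eq:subgrad}, $\langle Y,a^2H\rangle\ge0$. Since $H=H^0-\cT\cT^*Y$, we obtain from \eqref{eq:weighted}
\begin{equation}\label{eq:energy}
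\langle a^2Y,\cT\cT^*Y\rangle\le\langle Y,a^2H^0\rangle\le\phi\,\gamma(a^2H^0)\le c\phi^2 .
\end{equation}
Put $Z=aY$. The left side of \eqref{eq:energy} equals $\langle a^{-1}\cT^*aZ,\ a\cT^*a^{-1}Z\rangle$. Each of the operators $a^{\pm1}\cT^*a^{\mp1}$ differs from $\cT^*$ in operator norm by at most $c\sum_d\mu^d(e^{\beta d}-1)\le c\beta$. Hence
\begin{equation}\label{eq:ct}
\|\cT^*Z\|^2\le c\beta\|Z\|^2+c\phi^2 .
\end{equation}

By hyperbolicity and \eqref{eq:inv}, $\|\Theta(\omega)^{-1}\|_2\le c$ on the unit circle. The two-sided sequence of Fourier coefficients of $Z(\omega)\Theta(1/\omega)^T$ therefore has norm at least $\|Z\|/c$. Its coefficients of index $j\ge0$ are those of $\cT^*Z$. Its coefficient of index $j<0$ has norm at most $c\sum_k\mu^{k+|j|}e^{\beta k}\|Y_{[k]}\|\le c\mu^{|j|}\phi$. Thus
\[
\|Z\|^2\le c\|\cT^*Z\|^2+c\phi^2 .
\]
Combine this with \eqref{eq:ct} and take for $\beta$ a sufficiently small constant. This gives $\|Z\|\le c\phi$, so $\|a\Gamma^*\|=\|a\cT^*a^{-1}Z\|\le c\phi$. Since $a_k=e^{\beta\ell}$ for $k\ge\ell$, (b) follows.
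\end{proof}

Simply truncating a filter can make the MSE infinite when an agent is unstable. The next lemma provides a truncation that avoids this.

\begin{lem}\label{lem:fir}
Let $X$ be a real rational $r\times p_i$ matrix function with $\|X(\omega)\|\le M$ for $|\omega|\le1/\mu$. For each integer $\ell\ge1$, there is $\Gamma_i$ with $\|\Gamma_i\|\le c\mu^\ell M$ such that $X+\Gamma_i\Theta_i$ is a polynomial of degree less than $\ell+m$.
\end{lem}

\begin{proof}
Divide $(1,1/\mu)$ into $m+1$ open intervals of equal length. One of them, say $(r_1,r_2)$, contains the modulus of no zero of $\det(I-\omega A_i)$. Let $\vartheta(\omega)$ be the product of the factors $1-\omega/\omega_0$ over the zeros with $|\omega_0|\le r_1$, counted with multiplicity. This real polynomial satisfies $|\vartheta|\ge1/c$ on $|\omega|=1/\mu$. The other zeros have modulus at least $r_2$, so \eqref{eq:inv} shows that $\vartheta\Theta_i^{-1}$ is analytic and bounded by $c$ on the closed unit disk.

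Let $P$ be the real polynomial of degree less than $\ell+\deg\vartheta$ that interpolates $X$ at the zeros of $\omega^\ell\vartheta(\omega)$, with multiplicity. Hermite's formula \cite{Walsh} reads
\[
\frac{X(\omega)-P(\omega)}{\vartheta(\omega)}=\frac{\omega^\ell}{2\pi\mathrm i}\oint_{|\sigma|=1/\mu}\frac{X(\sigma)\,d\sigma}{\sigma^\ell\,\vartheta(\sigma)\,(\sigma-\omega)} .
\]
The right side is analytic and bounded by $c\mu^\ell M$ on the closed unit disk. Take $\Gamma_i=(P-X)\Theta_i^{-1}$ and apply Parseval's identity.
\end{proof}

\begin{thm}\label{thm:stationary}
Let Assumption~\ref{ass} hold, and let $\lambda<\mu<1$ and $0<\eta<1$. There is a constant $c$, depending only on $m,r,b,\lambda,\mu$, with the following properties.
\begin{enumerate}
\item[(i)] For some integer
\[
\ell\le\frac{\ln n}{2\ln(1/\mu)}+c\chi(\eta),
\]
there are an admissible $D$ with $r\ell$ rows and an FIR post-filter with $\ell$ coefficients whose steady-state excess MSE is at most $(1+\eta)\cC_\infty^*$. They can be computed in at most $c(n\ell^5+\ell^8)\ln^2(2n\ell/\eta)$ operations.
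\item[(ii)] For every $q\ge0$,
\[
\sqrt{\cC_\infty^*(q+c\chi(\eta))}\le(1+\eta)\sqrt{\cC_\infty^*}+c\sqrt{\cC^0(q)} .
\]
\end{enumerate}
\end{thm}

\begin{rem}
For hyperbolic populations, the operation count in (i) is $n\,\mathrm{polylog}(n/\eta)$. Part (ii) is a converse to \eqref{eq:trivial} for each individual population. If $q$ rows make the loss small without privacy, then a number of extra rows independent of $n$ makes the private design nearly optimal.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}]
Let $\ell_1=\lceil c_1\chi(\eta)\rceil$, where $c_1$ is a sufficiently large constant. There is a sequence $\Gamma'$ supported on the lags $k<\ell_1$ with $\Phi(\Gamma')\le(1+\eta/2)\phi$. In general, this follows from Lemma~\ref{lem:local}(a), applied to $\Gamma^*$ and an optimal factorization of $H^0+\cT\Gamma^*$. In the hyperbolic case, truncate $\Gamma^*$ and use Lemma~\ref{lem:local}(b) and the Lipschitz property of $\Phi$.

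On the disk $|\omega|\le1/\mu$, the function $\Gamma_i'\Theta_i$ is bounded by $c\mu^{-\ell_1}\|\Gamma_i'\|$. Apply Lemma~\ref{lem:fir} to it with $2\ell_1$ in place of $\ell$, for each $i$. We obtain $\Gamma''$ with $\|\Gamma''\|\le c\mu^{\ell_1}\|\Gamma'\|\le c\mu^{\ell_1}\phi$. Since $\chi(\eta)\ge\ln(2/\eta)$ and $c_1$ is large, $\Gamma^\sharp=\Gamma'+\Gamma''$ satisfies
\[
\Phi(\Gamma^\sharp)\le(1+\eta)\phi,\qquad (\cT\Gamma^\sharp)_{[k]}=0\quad\text{for }k\ge2\ell_1+m .
\]
For every square-summable $\Gamma^\flat$, it follows that
\begin{align}
\Phi(\Gamma^\sharp+\Gamma^\flat)&\le(1+\eta)\phi+c\|\Gamma^\flat\|,\label{eq:sum}\\
\rank\big(H^0+\cT(\Gamma^\sharp+\Gamma^\flat)\big)&\le\rank(H^0+\cT\Gamma^\flat)+r(2\ell_1+m).\nonumber
\end{align}
Taking the infimum over the sequences $\Gamma^\flat$ allowed in the definition of $\cC^0(q)$ proves (ii).

For (i), obtain $\Gamma^\flat$ by applying Lemma~\ref{lem:fir} to each $H_i^0$, with an integer $\ell_2$ in place of $\ell$. By Lemma~\ref{lem:basic}, $\|\Gamma^\flat\|\le c\sqrt n\,\mu^{\ell_2}\phi$. This is at most $\eta\phi$ for some $\ell_2\le\ln n/(2\ln(1/\mu))+c\ln(2/\eta)$. Let $\ell=m+\max\{2\ell_1,\ell_2\}$. The filter $H^0+\cT(\Gamma^\sharp+\Gamma^\flat)$ is supported on the lags $k<\ell$, and $\Phi(\Gamma^\sharp+\Gamma^\flat)^2\le(1+c\eta)\phi^2$ by \eqref{eq:sum}.

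It remains to optimize over filters of this length. For $X\in\mathbb R^{r\ell\times p_i}$, let $f_i(X)=\|\Gamma_i\|^2\in[0,\infty]$, where $\Gamma_i=(X-H_i^0)\Theta_i^{-1}$ as a power series. By \eqref{eq:tf} and \eqref{eq:inv},
\[
\Gamma_{i,[k]}=(X_{[k]}-U_kK_i)O_i^{1/2},\qquad U_0=L_i,\qquad U_{k+1}=(U_k-X_{[k]}C_i)A_i .
\]
The lags $k\ge\ell$ contribute $\sum_{j\ge0}\|U_\ell A_i^jK_iO_i^{1/2}\|^2$. This sum is finite exactly when the rows of $U_\ell$ lie in a certain subspace, on which it is a quadratic form. The subspace and the form are computed from the matrices of agent $i$ alone. Thus $f_i$ is a nonnegative convex quadratic function on an affine subspace, and can be formed in $c\ell^3$ operations. By the previous paragraph, its domain is nonempty and the value $v$ in Lemma~\ref{lem:alg} is at most $(1+c\eta)\phi^2$. Apply that lemma with $N=r\ell$, then Lemma~\ref{lem:limit}, and replace $\eta$ by $\eta/c$.
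\end{proof}

The same estimates remove the dependence on the horizon when the local filters start in steady state.

\begin{cor}\label{cor:horizon}
In the setting of Theorem~\ref{thm:stationary}, suppose that $\bar\Sigma_{i,0}=\bar\Sigma_i$ for all $i$. For every $T$, an admissible $D$ with $\cC_T(D)\le(1+\eta)\cC_T^*$ and at most
\[
\frac{r\ln n}{2\ln(1/\mu)}+c\,\eta^{-2}\ln^2(2/\eta)
\]
rows can be computed in $n\,\mathrm{poly}(\ln n,1/\eta)$ operations, uniformly in $T$.
\end{cor}

\begin{proof}
By \eqref{eq:pyth}, the excess error $v_t(D)$ at time $t$ is the minimum of $\|\Gamma\|^2+\|G\|^2$ subject to $GD=H^0+\cT\Gamma$ at the lags $k\le t$. Hence $v_t(D)\le\cC_\infty(D)$. If $v_t(D)\le\phi^2$, then Lemma~\ref{lem:local}(a) gives $\phi\le\sqrt{v_t(D)}+c\phi/(t+1)$. So $v_t(D)\ge(1-c/(t+1))\phi^2$ in all cases. Averaging over $t$ gives, for every admissible $D$,
\[
\Big(1-\frac{c\ln(T+2)}{T+1}\Big)\cC_\infty^*\le\cC_T(D)\le\cC_\infty(D).
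\]
For $T\ge c\eta^{-1}\ln(2/\eta)$, use Theorem~\ref{thm:stationary}(i) with $\eta/3$. For smaller $T$, use Theorem~\ref{thm:alg}, in which $N\le c\eta^{-2}\ln^2(2/\eta)$.
\end{proof}

\subsection{An Example Requiring Logarithmically Many Rows}\label{sec:lower}

A population of damped oscillators with evenly spaced frequencies shows that the leading term in Theorem~\ref{thm:stationary}(i) cannot be improved.

\begin{prop}\label{prop:lower}
For every $\lambda\in(0,1)$ and $r\ge1$, there are constants $b$ and $c$ with the following property. For each $n\ge r$, some hyperbolic population satisfying Assumption~\ref{ass} with $m=2$ has
\[
\cC_\infty^*\le c,\qquad \cC_\infty^*(q)\ge c^{-1}n\lambda^{2q/r}\quad\text{for all integers }0\le q<r\lfloor n/r\rfloor .
\]
\end{prop}

\begin{proof}
Let $\nu=\lfloor n/r\rfloor$ and $\sigma=\lambda^{-1/2}-1$. Index $r\nu$ agents by the pairs $(j,d)$ with $1\le j\le r$ and $0\le d<\nu$. For agent $i=(j,d)$, let $A_i$ be $\sqrt\lambda$ times the plane rotation of angle $\theta_d=2\pi d/\nu$. Let $C_i=V_i=I_2$ and $W_i=\sigma(1-\lambda^{3/2})I_2$, and let the only nonzero entry of $L_i$ be a $1$ in position $(j,1)$. Any remaining agents copy one of these models, with $L_i=0$.

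The Riccati equation is solved by $\bar\Sigma_i=\sigma I_2$. Thus $K_i=(1-\sqrt\lambda)I_2$ and $F_i=\sqrt\lambda A_i$, and the population is hyperbolic with $b$ depending only on $\lambda$. The only nonzero row of $H^0_{i,[k]}$ is the $j$th, which equals
\[
(1-\sqrt\lambda)\,\lambda^k\,[\cos k\theta_d\ \ -\sin k\theta_d].
\]
Hence $\|H_i^0\|\le1$, and \eqref{eq:size} with $\mu=\sqrt\lambda$ gives $\cC_\infty^*\le c$.

For distinct $k,k'<\nu$ we have $\sum_d\cos((k-k')\theta_d)=0$, so the first $r\nu$ rows of $H^0$ are orthogonal. The singular values of this submatrix are $\sqrt\nu(1-\sqrt\lambda)\lambda^k$ for $0\le k<\nu$, each repeated $r$ times. If $\rank(H^0+\cT\Gamma)\le q<r\nu$, the Eckart--Young theorem gives
\[
c\|\Gamma\|\ge\|\cT\Gamma\|\ge\sqrt\nu\,(1-\sqrt\lambda)\,\lambda^{q/r}.
\]
The claim follows from \eqref{eq:trivial}.
\end{proof}

Fix $\eta$, $r$, $\lambda$, $m\ge2$ and a sufficiently large $b$. Since $\mu$ can be taken arbitrarily close to $\lambda$, Theorem~\ref{thm:stationary} and Proposition~\ref{prop:lower} determine the number of rows needed for a factor $1+\eta$, in the worst case under Assumption~\ref{ass}. It is
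\[
(1+o(1))\,\frac{r\ln n}{2\ln(1/\lambda)}\qquad\text{as }n\to\infty .
\]
With only a fraction $1-\theta$ of this number, for fixed $\theta\in(0,1)$, the cost in the example is at least of order $n^\theta$, although the optimal cost is bounded.

\section{Differentially Private LQG Control}\label{sec:lqg}

Now let the shared input $u_t\in\mathbb R^h$ be computed from $s_0,\dots,s_t$, as in \cite[Section~IV]{DL}, in order to minimize
\[
\frac1{T+1}\,\mathbb E\Big[\sum_{t<T}\big(x_t^TQ_tx_t+u_t^TR_tu_t\big)+x_T^TQ_Tx_T\Big],\qquad Q_t\succeq0,\quad R_t\succ0 .
\]
Let $P_t$ solve the backward Riccati equation of the regulator, with $P_T=Q_T$, and put
\[
L_t=(R_t+B_t^TP_{t+1}B_t)^{-1/2}B_t^TP_{t+1}A_t\quad(t<T),\qquad L_T=0 .
\]
By the separation principle \cite[Theorem~4]{DL}, the optimal cost for a given $D$ equals $E_T(D)$ for these matrices $L_t$, plus a term independent of $D$. The excess over the non-private LQG cost is therefore $\cC_T(D)$. Each $L_t$ has $h$ rows, whatever the rank of $Q_t$.

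\begin{prop}
For a horizon $T\ge1$, some optimal aggregation matrix for the LQG problem has at most $hT(T+1)/2$ rows. Given the matrices $L_t$, Theorem~\ref{thm:alg} holds for the excess LQG cost with this value of $N$.

For the stationary problem, suppose that Assumption~\ref{ass} holds, that $Q$ and $R$ are constant, that $(A,B)$ is stabilizable and that $(A,Q^{1/2})$ is detectable. Given the matrix $L$ defined by the stabilizing Riccati solution $P$, Theorem~\ref{thm:stationary}(i) with $r=h$ provides a matrix $D$ whose excess average cost is within a factor $1+\eta$ of the minimum.
\end{prop}

\begin{proof}
Since $L_T=0$, the first part follows from Theorems~\ref{thm:sdp} and~\ref{thm:alg} with horizon $T-1$. For the second part, completing squares gives
\[
\sum_{t<T}\mathbb E\big[x_t^TQx_t+u_t^TRu_t\big]
=\mathbb E\big[x_0^TPx_0-x_T^TPx_T\big]+T\Tr(PW)+\sum_{t<T}\mathbb E\big|Lx_t+(R+B^TPB)^{1/2}u_t\big|^2 .
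\]
Each term of the last sum is at least the filtering error for $Lx_t$, which does not depend on the control. Equality holds for the certainty-equivalent control. This control keeps $\mathbb E|x_t|^2$ bounded if $E_\infty(D)<\infty$, because $P$ is stabilizing. By detectability of $(A,Q^{1/2})$, any control of finite average cost keeps $\mathbb E|x_T|^2$ bounded along a subsequence. The optimal average cost, defined as an upper limit, is therefore $\Tr(PW)+E_\infty(D)$, and Theorem~\ref{thm:stationary} applies.
\end{proof}

\section{Conclusion}

The design of the static aggregation stage separates over the agents once a single matrix, of order independent of $n$, is fixed. For a fixed horizon this gives an exact SDP of linear size and a nearly linear-time algorithm. For stationary populations satisfying Assumption~\ref{ass}, logarithmically many aggregated signals suffice for any fixed accuracy, with a sharp leading constant.

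Some limitations remain. For general time-varying models, our operation count is a polynomial of high degree in $T$, and the SDP of \cite{DL} is smaller when the horizon is long compared with $n$. The counts are theoretical, and we have not implemented the algorithm. We also do not know whether the term $1/\eta$ in Theorem~\ref{thm:stationary} is needed when the agents have poles on the unit circle.

\end{document}
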